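# Unbiased Tests by Counting Dissents

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the third chapter of *The Logic of Reliable Inquiry*, Kelly compares several ways in which a passive observer might be guaranteed to succeed. Most concern where the observer's conjectures end up. One, drawn from statistics, concerns how often the hypothesis is rejected along the way. Kelly and Juhl proved that the two kinds of standard match: open unbiased testability is verifiability in the limit, and closed unbiased testability is refutability in the limit.[^1] The chapter names no single main theorem, and I take this equivalence to be its principal result.

In this note, I give a simpler proof of the equivalence, for arbitrary hypotheses and arbitrary background assumptions. Call any conjecture other than 1 a *dissent*, and let $k$ be the number of times the verifier has dissented so far. The proof consists of two rules.

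- To turn a test at significance $r$ into a verifier, conjecture 1 just when the test's current rejection frequency is at most $r-2^{-k}$.
- To turn a verifier into a test, accept just when the number of the current stage is divisible by $2^k$.

Section 2 contains the whole proof, which uses no lemma. Sections 3 and 4 are supplements: they show how to prescribe the significance level, and they give short proofs of the chapter's results on frequency hypotheses.

The setting is Kelly's. A *data stream* $\varepsilon$ is an infinite sequence of natural numbers, and $\varepsilon|n$ consists of its first $n$ entries. The background assumptions form a set $\mathcal K$ of data streams. The hypothesis $h$ is correct on a set $C_h$ of data streams, and $\neg h$ is correct on the rest. Both $\mathcal K$ and $C_h$ are arbitrary.

A *method* $\alpha$ assigns to each finite data sequence a conjecture, which is either a rational in $[0,1]$ or the symbol '!'. I suppress the hypothesis as an argument, since only one is assessed at a time. When $\varepsilon$ is understood, define:

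$$\alpha_n=\alpha(\varepsilon|n).$$

$$k_\alpha(n)=\textit{the number of stages } m<n \textit{ with } \alpha_m\ne1.$$

$$f_\alpha(n)=\textit{the proportion of stages } m<n \textit{ with } \alpha_m=0,\textit{ where } f_\alpha(0)=0.$$

All three are determined by $\varepsilon|n$, so a method may consult them at stage $n$.

## 2. Verification, Refutation, and Unbiased Tests

Say that $\alpha$ *stabilizes to* $b$ on $\varepsilon$ if $\alpha_n=b$ for all but finitely many $n$. If $\alpha$ stabilizes to 1, then $k_\alpha(n)$ is eventually constant. If it does not, then $k_\alpha(n)\to\infty$. The limiting standards of success are these:

> *$\alpha$ verifies $h$ in the limit given $\mathcal K$* $\Leftrightarrow$ for each $\varepsilon\in\mathcal K$, [$\alpha$ stabilizes to 1 on $\varepsilon\Leftrightarrow\varepsilon\in C_h$].
>
> *$\alpha$ refutes $h$ in the limit given $\mathcal K$* $\Leftrightarrow$ for each $\varepsilon\in\mathcal K$, [$\alpha$ stabilizes to 0 on $\varepsilon\Leftrightarrow\varepsilon\notin C_h$].

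For the statistical standards, read 0 as rejection and 1 as acceptance.

> *$\alpha$ is an open unbiased test for $h$ given $\mathcal K$ at significance $r$* $\Leftrightarrow$ for each $\varepsilon\in\mathcal K$, $p=\lim_n f_\alpha(n)$ exists and [$p<r\Leftrightarrow\varepsilon\in C_h$].
>
> *$\alpha$ is a closed unbiased test for $h$ given $\mathcal K$ at significance $r$* $\Leftrightarrow$ for each $\varepsilon\in\mathcal K$, $p=\lim_n f_\alpha(n)$ exists and [$p\le r\Leftrightarrow\varepsilon\in C_h$].

A hypothesis is *verifiable*, *refutable*, or *testable* in one of these senses if some method meets the corresponding standard (at some $r$, in the case of tests).

**Proposition 1 (Kelly and Juhl)**

(a) *$h$ is open unbiased testable given $\mathcal K$ $\Leftrightarrow$ $h$ is verifiable in the limit given $\mathcal K$.*

(b) *$h$ is closed unbiased testable given $\mathcal K$ $\Leftrightarrow$ $h$ is refutable in the limit given $\mathcal K$.*

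*Proof:* (a) ($\Rightarrow$) Let $\alpha$ be an open unbiased test at significance $r$. Define:

$$\beta_n=\begin{cases}1&\text{if } f_\alpha(n)\le r-2^{-k_\beta(n)}\\ 0&\text{otherwise.}\end{cases}$$

This is a legitimate recursion, since $k_\beta(n)$ counts only earlier conjectures. Let $\varepsilon\in\mathcal K$ and $p=\lim_n f_\alpha(n)$. If $\beta$ stabilizes to 1, then $k_\beta(n)$ has a final value $k$ and the inequality holds for all large $n$, so $p\le r-2^{-k}<r$. Otherwise, $2^{-k_\beta(n)}\to0$ and the inequality fails infinitely often, so $p\ge r$. Hence $\beta$ stabilizes to 1 exactly when $p<r$, that is, exactly when $\varepsilon\in C_h$.

($\Leftarrow$) Let $\alpha$ verify $h$ in the limit. Define:

$$\beta_n=\begin{cases}1&\text{if } 2^{k_\alpha(n)}\text{ divides } n\\ 0&\text{otherwise.}\end{cases}$$

Let $\varepsilon\in\mathcal K$. If $\varepsilon\in C_h$, then $k_\alpha(n)$ has a final value $k$. From some stage on, $\beta$ accepts precisely at the multiples of $2^k$, so $f_\beta(n)\to1-2^{-k}<1$. If $\varepsilon\notin C_h$, then $k_\alpha(n)\to\infty$. For every $k$, from some stage on $\beta$ accepts only at multiples of $2^k$, so $\liminf_n f_\beta(n)\ge1-2^{-k}$. Hence $f_\beta(n)\to1$. Thus $\beta$ is an open unbiased test at significance 1.

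(b) We may restrict attention to methods with values in $\{0,1\}$: in a test or refuter, replace each nonzero conjecture by 1, and in a verifier, replace each dissent by 0. Passing from $\alpha$ to $1-\alpha$ then changes a limiting rejection frequency $p$ into $1-p$. So it interchanges closed unbiased tests for $h$ at $r$ with open unbiased tests for $\neg h$ at $1-r$. It also interchanges limiting refuters of $h$ with limiting verifiers of $\neg h$. Now apply (a) to $\neg h$. ■

The original proof is the only earlier proof of the equivalence that I know. For ($\Rightarrow$), it calls on a separate proposition about interval hypotheses, proved by moving a pointer through an enumeration in which each rational in $[0,1]$ recurs infinitely often. Here a single inequality replaces that proposition and its enumeration. One could instead appeal to the theorem that the hypotheses verifiable in the limit are the countable unions of closed sets.[^2] But that moves the construction of the verifier into the cited theorem, and it leaves the test still to be built.

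The larger saving is in ($\Leftarrow$). The original test keeps a queue of target frequencies, watches its own record, and steers that record toward the current target without overshooting a bound. It takes up the next target only after it has produced so many conjectures that one more cannot break the new bound. The test above needs no queue, steering, or waiting, and it never looks at its own record. The multiples of $2^{k+1}$ lie among the multiples of $2^k$, so however quickly the target changes, every earlier bound on the limiting acceptance frequency stays in force.

Several ingredients are borrowed. The verifier is a stripped-down form of Kelly's bumping pointer, which belongs to the trial-and-error tradition of Putnam and Gold. Kelly also converts $k$ dissents into the number $2^{-k}$, and the original test aims at powers of $1/2$.[^3] Coding information into densities by divisibility is a familiar device, used systematically by Jockusch and Schupp.[^4] My contribution is to combine these into the two rules above.

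**Example 2. Finite divisibility**

In Kelly's running example, a laboratory reports 1 for each successful attempt to split a particle and 0 for each failure. The hypothesis $h_{fin}$ says that there will be only finitely many successes. It is verified in the limit by dissenting once after each success.

The corresponding test begins by accepting at every stage, and halves its rate of acceptance after each success. If there are three successes in all, its limiting rejection frequency is $7/8$. If there are infinitely many, that frequency is 1.

## 3. Prescribed Significance Levels

The open test just constructed, like the original one, has significance 1. That suffices for proposition 1, but one might prefer a level such as 0.05. Other levels can be reached by rounding partial sums, a standard device for drawing a line on a grid.[^5]

Given $x_0,x_1,\ldots\in[0,1]$, let $s_n=x_0+\cdots+x_{n-1}$, with $s_0=0$. Define the *rounding* of the sequence by

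$$b_n=\lfloor s_{n+1}\rfloor-\lfloor s_n\rfloor.$$

Each $b_n$ is 0 or 1 and depends only on $x_0,\ldots,x_n$.

**Proposition 3**

*If $x_n\in[0,1]$ for each $n$ and $x_n\to x$, then 1 has limiting relative frequency $x$ in the rounding.*

*Proof:* The first $n$ terms of the rounding sum to $\lfloor s_n\rfloor$. Averages of a convergent sequence tend to its limit, so $s_n/n\to x$, and hence $\lfloor s_n\rfloor/n\to x$. ■

**Proposition 4**

(a) *If $h$ is verifiable in the limit given $\mathcal K$, then it has an open unbiased test given $\mathcal K$ at each significance $r\in(0,1]$.*

(b) *If $h$ is refutable in the limit given $\mathcal K$, then it has a closed unbiased test given $\mathcal K$ at each significance $r\in[0,1)$.*

*Proof:* (a) Let $\alpha$ be a verifier. Let $(b_n)$ be the rounding of $x_n=r(1-2^{-k_\alpha(n)})$, and put $\beta_n=1-b_n$. By proposition 3, $f_\beta(n)$ tends to $\lim_n x_n$. This limit is less than $r$ if $\alpha$ stabilizes to 1, and equals $r$ otherwise.

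(b) Apply (a) to $\neg h$ at significance $1-r$, and interchange 0 and 1 as in proposition 1(b). ■

## 4. Frequency Hypotheses

Kelly's demons for frequency hypotheses also steer and wait, and they too can be simplified. Take the outcome of interest to be 1, since other outcomes are handled by renaming the data. Let $g(n)$ be the proportion of 1s in $\varepsilon|n$, with $g(0)=0$. For $S\subseteq[0,1]$, define:

$$LRF=\{\varepsilon:\lim_n g(n)\textit{ exists}\}.$$

$$LRF_S=\{\varepsilon:\lim_n g(n)\textit{ exists and lies in }S\}.$$

I identify $LRF_S$ with the hypothesis that is correct on just these streams. Suppose first that the limit is known to exist. Kelly's and Juhl's results on intervals are special cases of the following.[^6]

**Proposition 5**

(a) *$LRF_S$ is verifiable in the limit given $LRF$ $\Leftrightarrow$ $S$ is open in $[0,1]$.*

(b) *$LRF_S$ is refutable in the limit given $LRF$ $\Leftrightarrow$ $S$ is closed.*

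*Proof:* (a) ($\Rightarrow$) Suppose $S$ is not open. Choose points $r_k\in[0,1]-S$ converging to some $r\in S$, and let $\alpha$ be any method. The demon presents the rounding of $x_n=r_{k_\alpha(n)}$, which he can do because $x_n$ depends only on data already presented. By proposition 3, the resulting stream is in $LRF$. If $\alpha$ stabilizes to 1, its limiting frequency is some $r_k\notin S$. Otherwise, it is $r\in S$. In both cases $\alpha$ fails.

($\Leftarrow$) Let $\beta_n=1$ if every point of $[0,1]$ within $2^{-k_\beta(n)}$ of $g(n)$ lies in $S$, and let $\beta_n=0$ otherwise. Suppose $g(n)\to p$. If $\beta$ stabilizes to 1, then $k_\beta(n)$ has a final value $k$, and $p$ is eventually within $2^{-k}$ of $g(n)$, so $p\in S$. Otherwise, $2^{-k_\beta(n)}\to0$, and the dissents supply points of $[0,1]-S$ converging to $p$. Since $S$ is open, $p\notin S$.

(b) Apply (a) to $[0,1]-S$ and interchange the conjectures 0 and 1. ■

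Now suppose that any stream in the set $2^\omega$ of binary sequences may occur. *Gradual* verification and refutation are defined like their limiting counterparts, with "converges to" in place of "stabilizes to." (Convergence requires that '!' occur only finitely often.) As Kelly observes, a point hypothesis $LRF_{\{r\}}$ is gradually verifiable: conjecture $1-|g(n)-q_n|$, where the $q_n$ are rationals in $[0,1]$ tending to $r$. His three negative results for this setting all follow from one demonic argument.[^7]

**Proposition 6**

*Let $S\subseteq[0,1]$ be nonempty. Then*

(a) *$LRF_S$ is not gradually refutable given $2^\omega$, and*

(b) *$LRF_S$ is neither verifiable nor refutable in the limit given $2^\omega$.*

*Proof:* (a) Choose $r\in S$, and let $\rho$ be the rounding of the constant sequence $r$. Let $\alpha$ be any method. Replace '!' by 1, which does not affect convergence to 0.

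Let *block $j$* consist of the $n$ with $3^j\le n<3^{j+1}$. For $j\ge1$, let $m_j$ be the largest conjecture of $\alpha$ at a stage in block $j-1$, and let $\ell_j=\lfloor3^jm_j\rfloor$. The demon presents $\rho$, except that he overwrites the start of each block $j\ge1$ with $\ell_j$ ones followed by $\ell_j$ zeros. These fit, since the block has length $2\cdot3^j$, and $\ell_j$ is known before the block begins. Call the resulting stream $\varepsilon$. On it,

$$\alpha_n\to0\ \Leftrightarrow\ m_j\to0\ \Leftrightarrow\ \ell_j/3^j\to0.$$

Suppose $\ell_j/3^j\to0$. For $n$ in block $j$, the proportion of overwritten positions in $\varepsilon|n$ is at most $2(\ell_1+\cdots+\ell_j)/3^j$. For each $\delta>0$, we have $\ell_i\le\delta3^i$ for all large $i$, so this bound has limit superior at most $3\delta$. Hence it tends to 0. So $\varepsilon$ has the same limiting frequency as $\rho$, and $\varepsilon\in LRF_S$.

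Conversely, suppose $\varepsilon\in LRF_S$, with limiting frequency $p$. Let $F(n)$ count the 1s in $\varepsilon|n$, so that $F(n)=pn+o(n)$. Writing $N=3^j$, the construction gives

$$\ell_j=\bigl[F(N+\ell_j)-F(N)\bigr]-\bigl[F(N+2\ell_j)-F(N+\ell_j)\bigr].$$

All the arguments lie in $[N,3N]$, so each bracket is $p\ell_j+o(N)$. Hence $\ell_j/3^j\to0$.

Thus $\alpha$ converges to 0 on $\varepsilon$ exactly when $LRF_S$ is correct, so $\alpha$ fails on $\varepsilon$.

(b) If $\alpha$ were a limiting verifier, then conjecturing $2^{-k_\alpha(n)}$ would give a gradual refuter. If $\alpha$ were a limiting refuter, then replacing its nonzero conjectures by 1 would give a gradual refuter. Both contradict (a). ■

## Exercises

1. Show that the test in proposition 1 can fail if $2^{k_\alpha(n)}$ is replaced by $\max(1,k_\alpha(n))$. (Consider a stream on which $\alpha$ always dissents.) What happens with $k_\alpha(n)!$ instead?

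2. Construct a closed unbiased test at significance 0.05 for the negation of $h_{fin}$. What is its limiting rejection frequency if exactly three splits succeed?

[^1]: Kelly (1996), proposition 3.11, credited there as joint work with C. Juhl.

[^2]: Kelly (1996), chapter 4, where closure is relative to $\mathcal K$. See also Genin and Kelly (2017), theorem 1.2. The statistical results of the latter paper concern chances of error under random sampling, which is a different standard from the one considered here.

[^3]: Putnam (1965); Gold (1965); Kelly (1996), example 3.5 and the proofs of propositions 3.9, 3.11, and 3.13(c).

[^4]: Jockusch and Schupp (2012), definition 2.5, lemma 2.6, and theorem 2.19, in the numbering of the arXiv version.

[^5]: Compare Bresenham (1965). Jockusch and Schupp (2012), theorem 2.21, also realize the limit of a given sequence as a density, by a steering construction.

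[^6]: Kelly (1996), propositions 3.9 and 3.10, the latter due to Juhl. The intervals in the negative results are understood to be nonempty.

[^7]: Kelly (1996), propositions 3.7, 3.8, and 3.14(b), the last stated for point hypotheses. The extension to every nonempty $S$ is not new: it follows from the theorem of Ki and Linton (1994) that the binary sequences with density in $S$ form a $\mathbf\Pi^0_3$-hard set. The proof given here does not use that theorem.
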